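\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\s}{{\bf s}}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathcal{C}}

\title{The value of feedback in promotions of new products on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much can a firm gain by adapting its promotion to the observed adoptions, rather than fixing it in advance? We study this question in the Bass model on networks, for promotions that are uniform across consumers, with a square-root response to spending, positive baseline rates, and discounting. On every network, the gain per consumer lies between two fixed powers of a single number, up to constant factors. This number is the largest expected share of adoptions that can be traced back to one consumer. On networks with symmetric influence rates the gain always vanishes as the population size $M$ grows, whatever the degrees, hubs, and weights. Its worst case over these networks is $2^{-\sqrt{2\log_2 M}}$, up to a power of $\log M$. If the firm may also place $m$ free seeds adaptively, the same formula holds with $M/(m+1)$ in place of $M$. We also find the sharp rate when the two directions of each link differ by at most a fixed factor. Without such a restriction, the gain need not vanish.
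\end{abstract}

\section{Introduction}

A new product spreads through external influences, such as advertising, and through the internal influences of adopters on their peers~\cite{Bass}. In the compartmental Bass model this process is deterministic. A firm therefore learns nothing by watching its sales, and can plan its whole promotion at the launch. On a network the process is random. A well-connected consumer may adopt early or late, and the firm may wish to react.

Fibich and Golan~\cite{FG} developed the theory of optimal \emph{open-loop} promotions on networks, where spending is a predetermined function of time. They also formulated the \emph{feedback} problem, and left it open, because their master equations fail once spending depends on the realized adoptions. This raises a basic question about the open-loop theory: on which networks does it miss a significant part of the attainable profit, and how much can it miss?

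In this paper we characterize the networks on which feedback matters. We then show that large networks with symmetric influences are never among them, and determine the worst-case loss on these networks up to logarithmic factors. In particular, on such networks the optimal open-loop promotion is an asymptotically optimal solution of the feedback problem.

\subsection{Literature review}

Optimal advertising in compartmental Bass models goes back to Horsky and Simon~\cite{HS}; see~\cite{FPV} for a study that uses feedback controls. Open-loop controls are known to be asymptotically optimal for stochastic systems with a finite-dimensional mean-field limit~\cite{GGL,ZHK}. Jackson and Lacker~\cite{JL} went beyond the mean-field setting, and compared distributed and fully informed controls of diffusions with diffuse interactions. A general network has no such limit, and its interactions need not be diffuse. Zino et al.~\cite{ZCF} showed that feedback can greatly accelerate spreading when the controller also chooses \emph{where} to act. Here, as in the feedback problem of~\cite{FG}, spending is uniform across consumers.

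A related literature compares adaptive and nonadaptive seeding in the independent cascade model~\cite{GK}. It seeks bounds on the ratio of the two values, such as the recent bound $5\sqrt m$ for $m$ seeds on undirected graphs~\cite{AH}. That model has no external influences. Akbarpour et al.~\cite{AMS} proved for classes of random networks that a few additional random seeds can replace optimal targeting. Rossman and Fisher~\cite{RF} found in simulations that hubs lose their advantage as seeds once there is a little advertising. Our results prove a form of this observation for all networks with symmetric rates.

Few results hold for arbitrary weighted networks. Examples are the spectral bounds on influence in~\cite{LSV}, which are sublinear in the subcritical regime, and Aldous's concentration theorem for the time at which a giant component emerges~\cite{Aldous}. We know of no earlier bound on the value of feedback in the Bass model that vanishes uniformly over all symmetric networks.

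\subsection{Methodological contributions}

We use neither master equations nor dynamic programming. Instead, we realize all promotions on one probability space, and bound the profit of a firm that knows this randomness in advance. There are three steps.
\begin{enumerate}
\item We show that seeding a small fixed set of hubs removes almost all the randomness from the profit, simultaneously for all promotions. We use backward searches, as in influence maximization~\cite{BBCL}, and the principle that searches which rarely read the same variable are nearly independent~\cite{BSW}.
\item We bound the number of consumers that depend on these hubs when influences are reciprocal. This multiscale count is the main new ingredient, and it yields the sharp rate.
\item We show that an influential group of consumers can always be exploited by a feedback policy that makes a single observation.
\end{enumerate}

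\subsection{Characteristics of the value of feedback}

The following statements hold for the model of Section~\ref{sec:model}.
\begin{enumerate}
\item \emph{Feedback matters if and only if a single consumer does.} The gain from feedback tends to zero along a sequence of networks exactly when the largest influence share of a consumer does (Theorem~\ref{thm:general}).
\item \emph{On large reciprocal networks, feedback does not matter, and neither does seeding a vanishing fraction of the population.} No bound on the degrees or weights is needed (Theorem~\ref{thm:reciprocal}).
\item \emph{In the worst case, the gain on reciprocal networks decays more slowly than any power of the population size} (Theorem~\ref{thm:reciprocal}).
\end{enumerate}
The upper bounds cover all feedback policies, including those of~\cite{FG}, which observe only the adoption level. The lower bounds use policies that observe individual consumers. We estimate the value of the optimal feedback policy, but do not compute the policy itself.

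\subsection{Paper organization}

Section~\ref{sec:model} formulates the model. Section~\ref{sec:general} treats general networks, and Section~\ref{sec:reciprocal} treats reciprocal ones. The longer proofs are in the appendices.

\section{Model formulation}
\label{sec:model}

A network consists of the nodes $\mathcal M=\{1,\dots,M\}$ and of arbitrary weights $w_{k\to j}\ge0$ for $k\ne j$. Let $X_j(t)=1$ if $j$ has adopted by time $t$, and $X_j(t)=0$ otherwise. Initially there are no adopters. A \emph{promotion} is a locally integrable pair $\s(t)=(s_p(t),s_q(t))$ of nonnegative spending rates per consumer. A nonadopter $j$ adopts at the rate
\begin{equation}\label{eq:model}
\lambda_j(t)=p(t)+q(t)\sum_{k\ne j}w_{k\to j}X_k(t),\qquad
p=p_0+b_p\sqrt{s_p},\qquad q=q_0+b_q\sqrt{s_q}.
\end{equation}
This is the response function of~\cite{FG}. Let $\gamma$ be the income per sale, $\theta$ the discount rate, and $T\in(0,\infty]$ the planning horizon. We set $\s=0$ after $T$. If $t_j$ is the adoption time of $j$, the realized profit per consumer is
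\begin{equation}\label{eq:profit}
Z=\frac1M\sum_j R(t_j)-\cost[\s],\qquad R(t):=\gamma e^{-\theta t}\one_{t\le T},\qquad \cost[\s]:=\int_0^Te^{-\theta t}(s_p+s_q)\,dt.
\end{equation}
Let $\nu$ be the measure on $[0,\infty)$ with $\nu([t,\infty))=R(t)$. Then $R(t_j)=\int X_j(t)\,\nu(dt)$.

Throughout, $p_0,q_0,b_p,b_q,\gamma,\theta>0$ and $T$ are fixed. The letters $c,C$ denote positive constants that depend only on these parameters, and may change from line to line. For reciprocal networks they may also depend on the number $\kappa$ defined in Section~\ref{sec:reciprocal}. They never depend otherwise on the network. ``Small $\eps$'' means that $\eps>0$ is below such a constant, and we always write
\[
\ell:=\ln(1/\eps).
\]

\subsection{Open-loop and feedback promotions}

Let $\Pi^{\rm opt}$ be the supremum of $\E Z$ over deterministic promotions. A \emph{feedback policy with $m$ seeds} chooses $\s(t)$ from the history of all the nodes before time $t$. It may also turn up to $m$ nodes into adopters, at times and places chosen from this history. These seeds cost nothing and count as sales. Let $\Pi^{\rm fb}_m$ be the supremum of $\E Z$ over these policies, and let
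\[
\Delta_m:=\Pi^{\rm fb}_m-\Pi^{\rm opt}\in[0,\gamma].
\]
Thus $\Delta_0$ is the \emph{value of feedback}. In both problems the firm knows the network.

\subsection{Representation by shortest paths}

Let $\zeta_k$ and $\xi_{k\to j}$ be independent exponential variables with mean one. Give the arc $k\to j$ the length $\xi_{k\to j}/w_{k\to j}\in(0,\infty]$. Let $d(k,j)$ be the length of the shortest path from $k$ to $j$, and let $d(A,j):=\min_{k\in A}d(k,j)$, with $d(\emptyset,j)=\infty$. Define
\[
P(t):=\int_0^tp,\qquad Q(t):=\int_0^tq,\qquad \sigma_k:=P^{-1}(\zeta_k).
\]
The external clock of $k$ rings at time $\sigma_k$. The arc $k\to j$ transmits when $Q(t)-Q(t_k)$ reaches its length. By the lack of memory of the exponential law, this constructs the process~\eqref{eq:model} under any feedback policy; it is the standard random time change~\cite[Chapter~6]{EK}. Hence
\begin{equation}\label{eq:paths}
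X_j(t)=1\quad\Longleftrightarrow\quad Q(t)-Q(\sigma_k)\ge d(k,j)\ \text{ for some }k.
\end{equation}
To seed a set $A$ at time zero, we set $\sigma_k=0$ for $k\in A$. Denote the resulting profit by $Z(\s,A)$. Seeding earlier can only advance adoptions. Therefore \emph{the realized profit of a feedback policy is at most $Z(\s,A)$, where $\s$ and $A$ are its realized promotion and seed set.}

For fixed $j$, the ball $\{k:d(k,j)\le r\}$ is a Markov chain in $r$:
\begin{equation}\label{eq:chain}
B\longrightarrow B\cup\{k\}\quad\text{at the rate }\sum_{l\in B}w_{k\to l},\qquad k\notin B.
\end{equation}
We denote the integral of its size by
\[
V_j(r):=\sum_k\big(r-d(k,j)\big)^+,\qquad V_j(\infty):=\infty .
\]
The term $k=j$ shows that $V_j(r+x)\ge V_j(r)+x$ for $r,x\ge0$.

\section{The value of feedback on general networks}
\label{sec:general}

Consider the model with $p\equiv q\equiv1$. Every adoption can be traced back, along a chain of internal influences, to one external adoption. The \emph{influence share} $I_k$ is the expected fraction of the population that is traced back to $k$. Node $j$ is traced back to the minimizer of $\zeta_k+d(k,j)$. Integrating over $\zeta$ gives
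\begin{equation}\label{eq:share}
I_k=\frac1M\sum_j\E\int_{d(k,j)}^\infty e^{-V_j(r)}\,dr,\qquad \sum_kI_k=1.
\end{equation}
Let $I:=\max_kI_k$. This number depends only on the network, and can be estimated by simulation without solving a control problem.

\begin{theorem}\label{thm:general}
Consider the Bass model~\eqref{eq:model} with the profit~\eqref{eq:profit}. On every network,
\[
c\,I^{C}\le\Delta_0\le C\,I^{c}.
\]
Moreover, $\Delta_m\le C\big((m+1)I\big)^c$ for every $m\ge0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\begin{corollary}
Along any sequence of networks, $\Delta_0\to0$ if and only if $I\to0$. On vertex-transitive networks, such as complete networks, circles, and tori, $\Delta_0\le CM^{-c}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:general}. On a vertex-transitive network $I=1/M$, by~\eqref{eq:share}.
\end{proof}

Feedback can retain its value in arbitrarily large populations. Consider the directed star, where $w_{1\to j}=1$ for $j>1$ and all other weights vanish. Then $I_1\ge\PP(\zeta_1+\xi_{1\to2}<\zeta_2)=1/4$, and so $\Delta_0\ge c$ for all $M$.

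The upper bound rests on the following lemma. It says that feedback and adaptive seeding together are worth little more than a head start for a fixed set of hubs.

\begin{lemma}\label{lem:hubs}
There is a constant $\rho\in(0,1]$ with the following property. For every network, every $m\ge0$, and small $\eps$, there is a deterministic set $K$ with $|K|\le(m+1)\eps^{-36}$ such that
\[
\Delta_m\le C\eps+\frac\gamma M\sum_j\E e^{-\rho U_j},\qquad U_j:=V_j\big(d(K,j)+\eps\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hubs}.
\end{proof}

If $U_j$ is large, many nodes can reach $j$ almost as quickly as the hubs do. One of them is then likely to adopt externally in time, and so $j$ does not depend on the hubs.

\section{The value of feedback on reciprocal networks}
\label{sec:reciprocal}

Let $\kappa\ge1$. We call a network \emph{$\kappa$-reciprocal} if
\[
w_{k\to j}\le\kappa\,w_{j\to k}\qquad\text{for all }k\ne j.
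\]
The case $\kappa=1$ consists of all undirected weighted networks. Larger values allow, for example, consumers whose susceptibilities differ by a bounded factor, as in the two-group networks of~\cite{FG}. The condition concerns the rates and not only the links. If the weights of an undirected graph are divided by the degree of the influenced node, then $\kappa$ is the largest ratio between the degrees of two neighbors.

\begin{theorem}\label{thm:reciprocal}
Consider the Bass model~\eqref{eq:model} with the profit~\eqref{eq:profit}. Fix $\kappa\ge1$, and let $\beta:=1+1/\kappa$. For all $M$ and $m\ge0$ such that $N:=M/(m+1)\ge C$,
\[
(\ln N)^{-C}e^{-\sqrt{2\ln\beta\,\ln N}}\;\le\;\sup\Delta_m\;\le\;(\ln N)^{C}e^{-\sqrt{2\ln\beta\,\ln N}},
\]
where the supremum is over all $\kappa$-reciprocal networks with $M$ nodes. For $\kappa=1$, the exponential factor is $2^{-\sqrt{2\log_2N}}$.
\end{theorem}
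\begin{proof}
See Appendix~\ref{app:reciprocal}.
\end{proof}

\begin{corollary}
Along any sequence of $\kappa$-reciprocal networks with $\kappa$ fixed, $M\to\infty$, and $m=o(M)$, we have $\Pi^{\rm fb}_m/\Pi^{\rm opt}\to1$.
\end{corollary}
\begin{proof}
External influences alone give $\Pi^{\rm opt}\ge\gamma\int_0^Tp_0e^{-(p_0+\theta)t}dt>0$, and $\Delta_m\to0$.
\end{proof}

Intuitively, a hub that can reach many consumers can also be reached by them. One of these consumers adopts externally very early and passes the product to the hub, so the adoption time of the hub is nearly predictable. This argument alone is not enough, since a hub may have few neighbors and still lead, through many levels, to the whole population. The next lemma controls all the levels together.

\begin{lemma}\label{lem:count}
On a $\kappa$-reciprocal network, for every set $K$ and small $\eps$,
\[
\sum_j\PP\Big(V_j\big(d(K,j)+\eps\big)\le\ell^2\Big)\le|K|\exp\Big(\frac{\ell^2}{2\ln\beta}+C\ell\ln\ell\Big).
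\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

The exponent has a simple origin. A node at distance $r$ from $K$ can be reached, in about the same time, by its own descendants up to distance $\beta r$. If it has many more than $1/r$ of them, it no longer depends on $K$. Thus the number of dependent nodes grows by a factor of at most about $1/r$ between the distances $r$ and $\beta r$. The product of these factors over $r=\eps,\beta\eps,\dots,1$ is about $\exp(\ell^2/(2\ln\beta))$.

The extremal networks are built from trees that branch at exactly this pace, and that have large weights. We do not know the sharp rate for graphs with unit weights, to which the upper bound of course applies.

\appendix

\section{Reduction to tame promotions}
\label{app:tame}

The three lemmas in this appendix are deterministic. Their inequalities hold for every network, every realization of $(\zeta,\xi)$, and every seed set $A$. The modified promotions do not depend on any of these. Primes denote quantities under the modified promotion.

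Let $t_0:=\min\{T,1\}/3$. Given a constant $\Lambda$, we call $\s$ \emph{tame} if
\[
\cost[\s]\le2\gamma,\qquad p,q\le\Lambda\ \text{ on }[0,t_0],\qquad Q(t)\le\Lambda t\ \text{ for all }t\ge0 .
\]

\begin{lemma}\label{lem:tame}
There is a constant $\Lambda$ such that for every $\s$ with $\cost[\s]\le2\gamma$, there is a tame $\s'$ with $Z(\s,A)\le Z(\s',A)$.
\end{lemma}
\begin{proof}
Let $\bar q\ge2\max\{p_0,q_0\}$ and $\bar p:=\bar q^2/p_0$. In this proof $c,C$ do not depend on $\bar q$. Set
\[
x:=\int_0^{t_0}(p-\bar p)^+,\qquad y:=\int_0^{2t_0}(q-\bar q)^+,\qquad z:=y+\bar qx/p_0\ge x.
\]
Cap $p$ at $\bar p$ on $[0,t_0]$, and add $x/t_0$ to it on $(t_0,2t_0]$. Cap $q$ at $\bar q$ on $[0,2t_0]$, and add $z/t_0$ to it on $(2t_0,3t_0]$.

If $\sigma_k\ge2t_0$, then $\sigma_k'=\sigma_k$. Otherwise $\sigma_k\le\sigma_k'\le\min\{2t_0,\sigma_k+x/p_0\}$, so $Q'(\sigma_k')-Q'(\sigma_k)\le\bar qx/p_0$. In both cases,
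\[
Q'(t)-Q'(\sigma'_k)\ge Q(t)-Q(\sigma_k)-z\one_{t<3t_0},\qquad t\ge\sigma_k .
\]
By~\eqref{eq:paths}, no adoption is delayed by more than $z/q_0$, and none is pushed beyond $T$. The revenue therefore drops by at most $\gamma\theta z/q_0$.

The spending rate is $(p-p_0)^2/b_p^2+(q-q_0)^2/b_q^2$. Hence the caps save at least $c(\bar px+\bar qy)=c\bar qz$. Since they save at most $2\gamma$, we have $z\le1$ for large $\bar q$. By the Cauchy--Schwarz inequality, the two additions then cost at most $Cz$. For a large constant $\bar q$, the cost does not increase and the profit does not decrease.

If $T<\infty$, then $Q'(t)\le\Lambda t$ follows, for large $\Lambda$, from the cap on $[0,t_0]$ and the bound on the cost. If $T=\infty$, we further cap $q'$ at $\Lambda\ge\bar p$ at all times. This delays an adoption at time $t$ by at most $q_0^{-1}\int_0^t(q'-\Lambda)^+$. Put $Y:=\int_0^\infty e^{-\theta t}(q'-\Lambda)^+dt$. The revenue drops by at most $\gamma\theta Y/q_0$, while the cost drops by at least $\Lambda Y/b_q^2$. It remains to take $\Lambda$ large.
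\end{proof}

We fix this $\Lambda$. A promotion that costs more than $\gamma$ is worse than no promotion. Hence \emph{$\Pi^{\rm opt}$ is the supremum of $\E Z(\s,\emptyset)$ over tame promotions.}

\begin{lemma}\label{lem:net}
For small $\eps$ there is a family $\mathcal F$ of tame promotions with $\ln|\mathcal F|\le\eps^{-14}$, such that every promotion $\s$ satisfies $Z(\s,A)\le\max_{\s'\in\mathcal F}Z(\s',A)+C\eps$.
\end{lemma}
\begin{proof}
We may assume that $\cost[\s]\le\gamma$. Let $T_1:=\min\{T,\ell/\theta\}$, so that $\int_0^{T_1}(s_p+s_q)\le\gamma/\eps$. Divide $[0,T_1]$ into equal cells of length $h\in[\eps^{13}/2,\eps^{13}]$. On each cell, replace $\sqrt{s_p}$ by the multiple of $\eps$ in $[a+\eps,a+2\eps)$, where $a$ is its average on the cell. Do the same for $\sqrt{s_q}$, and set $\s'=0$ after $T_1$.

There are at most $C\ell\eps^{-13}$ cells, and at most $C\eps^{-8}$ possible values for each control on each cell. Thus there are at most $\exp(\eps^{-14})$ possible outcomes $\s'$. By the Jensen and Minkowski inequalities, $\cost[\s']^{1/2}\le e^{\theta h/2}\cost[\s]^{1/2}+C\eps$. Hence $\cost[\s']\le\cost[\s]+C\eps\le2\gamma$.

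On a subinterval of $[0,T_1]$ of length $u\le1$, each of $P,Q,P',Q'$ increases by at most $C\sqrt{u/\eps}$. Treating separately the two partial cells of an interval, we get
\begin{equation}\label{eq:increments}
Q'(t)-Q'(u)\ge Q(t)-Q(u)+b_q\eps(t-u)-C\eps^6,\qquad 0\le u\le t\le T_1,
\end{equation}
and likewise for $P$, with $b_p$. Also, $P'\ge P$ at the endpoints of the cells. We claim that
\begin{equation}\label{eq:claim}
Q'(t)-Q'(\sigma_k')\ge Q(t)-Q(\sigma_k)\qquad\text{if }\max\{\eps,\sigma_k\}\le t\le T_1.
\end{equation}
If $\sigma_k\ge\eps/2$, then $P'(\sigma_k)\ge\zeta_k+c\eps^2$, and so $\sigma_k-\sigma_k'\ge c\eps^5$. This gains at least $q_0c\eps^5$, which exceeds the error in~\eqref{eq:increments}. If $\sigma_k<\eps/2$, which includes the seeds, then $\sigma_k'\le\sigma_k+h$. This loses at most $C\eps^6$, while the term $b_q\eps(t-\sigma_k)$ in~\eqref{eq:increments} is at least $b_q\eps^2/2$. This proves~\eqref{eq:claim}.

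By~\eqref{eq:paths}, $X_j'\ge X_j$ on $[\eps,T_1]$. The remaining times have $\nu$-measure at most $C\eps$. Finally, apply Lemma~\ref{lem:tame} to each outcome $\s'$.
\end{proof}

Choose $\rho:=\min\{1,p_0/\Lambda\}$ if $T=\infty$, and $\rho:=\min\{1,p_0/\Lambda,p_0t_0/(\Lambda T+1)\}$ otherwise. Define
\begin{equation}\label{eq:tau}
\tau_j:=\min_k\big(\zeta_k/\rho+d(k,j)\big),\qquad\text{so that}\qquad\PP(\tau_j>r\mid\xi)=e^{-\rho V_j(r)}.
\end{equation}

\begin{lemma}\label{lem:catchup}
For every tame $\s$ and $0<\eps\le1$, there is a promotion $\s'$ such that
\[
Z(\s,A)\le Z(\s',\emptyset)+C\eps+\frac\gamma M\,\#\{j:\tau_j>d(A,j)+\eps\}.
\]
\end{lemma}
\begin{proof}
If $T=\infty$, let $\s'=\s$. Otherwise add $\eps/t_0$ to $q$ on $(t_0,2t_0]$, at a cost of at most $C\eps$. Let $t_j$ and $t_j'$ be the adoption times under $(\s,A)$ and $(\s',\emptyset)$. It suffices to show that $R(t_j')\ge R(t_j)-C\eps$ whenever $t_j\le T$ and $\tau_j\le d(A,j)+\eps$.

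If $Q(t_j)<d(A,j)$, the adoption of $j$ does not use the seeds, and $t_j'\le t_j$. Otherwise $Q(t_j)=d(A,j)$. Let $k$ attain the minimum in~\eqref{eq:tau}, and let $\sigma_k=P^{-1}(\zeta_k)\le\zeta_k/p_0$. Tameness gives $Q(\sigma_k)\le\zeta_k/\rho$. If $T<\infty$, then $\zeta_k\le\rho(\Lambda T+1)\le p_0t_0$, so $\sigma_k\le t_0$. Thus in both cases $Q'(\sigma_k)=Q(\sigma_k)$, and
\[
Q'(t_j')\le\tau_j\le Q(t_j)+\eps .
\]
Since $Q'\ge Q$, we get $t_j'\le t_j+\eps/q_0$. If $T<\infty$, then $Q'(T)=Q(T)+\eps$ also gives $t_j'\le T$.
\end{proof}

\section{Proof of Lemma~\ref{lem:hubs}}
\label{app:hubs}

\paragraph{Step 1: The hubs.}
Attach to node $k$ the data $\omega_k:=(\zeta_k,(\xi_{l\to k})_l)$. These are independent for different nodes. Let $\mathcal E:=\{k:\zeta_k\le\rho\eps\}$.

The \emph{search from $j$} lists the nodes with $d(k,j)<\infty$ in increasing order of $d(k,j)$, and reads $\omega_k$ when it lists $k$. As in Dijkstra's algorithm, the next node and its distance are determined by the data already read. The search stops after the first node of $\mathcal E$, or when no nodes remain. Let $\mathcal L_j$ be the set of listed nodes. The order does not depend on $\zeta$, so $\E|\mathcal L_j|\le(1-e^{-\rho\eps})^{-1}\le C/\eps$.

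Let $J,J_1,J_2,\dots$ be independent uniformly random nodes, independent of $\omega$. Define
\[
\mu_k:=\PP(k\in\mathcal L_J),\qquad K:=\Big\{k:\mu_k>\frac{\eps^{34}}{m+1}\Big\},\qquad\eta:=\sum_{k\notin K}\mu_k^2 .
\]
Since $\sum_k\mu_k\le C/\eps$, we have $|K|\le(m+1)\eps^{-36}$ and $\eta\le C\eps^{33}/(m+1)$.

From now on, the search also stops when it reaches a node of $K$, without reading its data. Let $\mathcal R_j\subset\mathcal L_j\setminus K$ be the set of nodes whose data are read. A node at finite distance from $j$ that is not in $\mathcal R_j$ is at distance at least $d(K\cup\mathcal E,j)$. By~\eqref{eq:paths}, the record of the search therefore determines the adoption time of $j$ with the seed set $K\cup\mathcal E$, for every promotion. Additional seeds outside $\mathcal R_j$ do not change this time.

\paragraph{Step 2: Searches are nearly independent.}
Run the searches from $J_1,\dots,J_n$ one after the other, generating each $\omega_k$ when it is first read. Compare this with $n$ searches that use independent copies of $\omega$. The two experiments can be coupled to agree until some search reads a node that an earlier one has read. In the second experiment, two given searches read a common node with probability at most $\eta$. Hence the $n$ records are within total variation distance $n^2\eta$ of independent ones. Taking $n=2$ also gives
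\[
\E\chi\le\eta,\qquad\chi:=\PP(\mathcal R_{J_1}\cap\mathcal R_{J_2}\ne\emptyset\mid\omega).
\]

\paragraph{Step 3: The adaptive seeds.}
Fix $\omega$ and a set $A$ with $|A|\le m$. Assign each $j$ with $\mathcal R_j\cap A\ne\emptyset$ to one node of this intersection. Let $x_k$ be the fraction of the population that is assigned to $k$. Then $\sum_kx_k^2\le\chi$, so $\sum_kx_k\le\sqrt{m\chi}$. By Step~1,
\[
Z(\s,A)\le Z(\s,A\cup K\cup\mathcal E)\le Z(\s,K\cup\mathcal E)+\gamma\sqrt{m\chi}
\]
for every $\s$. Since $\E\sqrt{m\chi}\le\sqrt{m\eta}\le C\eps$, Lemma~\ref{lem:net} yields
\begin{equation}\label{eq:step3}
\Pi_m^{\rm fb}\le\E\max_{\s\in\mathcal F}Z(\s,K\cup\mathcal E)+C\eps .
\end{equation}

\paragraph{Step 4: Exchanging the maximum and the expectation.}
Let $g_\s(j)\in[0,\gamma]$ be the revenue $R(t_j)$ under $(\s,K\cup\mathcal E)$. It is a function of the record of the search from $j$. Take $n:=\lceil\eps^{-16}\rceil$. Jensen's inequality, conditionally on $\omega$, gives
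\[
\E\max_{\s\in\mathcal F}Z(\s,K\cup\mathcal E)\le\E\max_{\s\in\mathcal F}\Big(\frac1n\sum_{i=1}^ng_\s(J_i)-\cost[\s]\Big).
\]
The last maximum takes values in an interval of length $\gamma$. By Step~2, making the records independent changes its expectation by at most $\gamma n^2\eta\le C\eps$. For independent records, Hoeffding's maximal inequality~\cite[Chapter~2]{BLM} bounds the expected largest deviation of the $|\mathcal F|$ averages from their means by $\gamma\sqrt{\ln|\mathcal F|/(2n)}\le\gamma\eps$. Therefore
\begin{equation}\label{eq:step4}
\E\max_{\s\in\mathcal F}Z(\s,K\cup\mathcal E)\le\max_{\s\in\mathcal F}\E Z(\s,K\cup\mathcal E)+C\eps .
\end{equation}

\paragraph{Step 5: Removing the seeds.}
By the definition of $\mathcal E$, we have $\tau_j\le d(\mathcal E,j)+\eps$ for all $j$. Hence Lemma~\ref{lem:catchup} gives, for every $\s\in\mathcal F$,
\[
\E Z(\s,K\cup\mathcal E)\le\Pi^{\rm opt}+C\eps+\frac\gamma M\sum_j\PP\big(\tau_j>d(K,j)+\eps\big).
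\]
Combining this with~\eqref{eq:tau}, \eqref{eq:step3}, and~\eqref{eq:step4} proves the lemma.\qed

\section{Exploiting influential consumers}
\label{app:lower}

Both lower bounds use the following lemma. For a nonempty set $H$ of nodes, let $D_j^H:=\max_{k\in H}d(k,j)$. Let $r_*:=q_0t_0/2$, and define
\[
\Xi(H):=\frac1M\sum_j\E\Big[\one_{D_j^H\le r_*}\exp\Big(-\frac\Lambda{q_0}V_j\big(D_j^H+3\Lambda\eps\big)\Big)\Big]\le1.
\]

\begin{lemma}\label{lem:lower}
The following hold on every network, for small $\eps$.
\begin{enumerate}
\item If $H_1,\dots,H_m$ lie in different connected components, then $\Delta_m\ge c\eps\sum_i\Xi(H_i)$.
\item For every $H$, we have $\Delta_0\ge\eps\ell^{-5}g^2$, where $g:=\min\{1,\eps|H|\}^2\,\Xi(H)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a tame $\s$. It suffices to improve on its expected profit by the stated amounts.

Here we use the graphical construction of the process. Arrows $k\to l$ arrive as Poisson processes with intensities $q(u)w_{k\to l}$, and external marks arrive at each node with intensity $p(u)$. Given $j$ and $t$, let $B(u)$ be the set of nodes from which $j$ can be reached along arrows at increasing times in $(u,t]$. Then $X_j(t)=0$ exactly when there is no mark $(k,u)$ with $k\in B(u)$. As $u$ decreases, $B(u)$ follows the chain~\eqref{eq:chain} at speed $q(u)$. It therefore has the law of the process $\{k:d(k,j)\le Q(t)-Q(u)\}$.

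Let $F$ be the event that $t>2\eps$ and $H\subset B(2\eps)$. For $2\eps<t\le t_0$ we have $p\le\Lambda q/q_0$ on $[0,t]$, and so
\[
\PP\big(F,\ X_j(t)=0\big)\ge\E\Big[\one_{D_j^H\le Q(t)-Q(2\eps)}\exp\Big(-\frac\Lambda{q_0}V_j(Q(t))\Big)\Big].
\]
Suppose that $D_j^H\le r_*$, and consider the times $t$ with $0<Q(t)-Q(2\eps)-D_j^H\le\Lambda\eps$. They satisfy $Q(t)\le D_j^H+3\Lambda\eps\le q_0t_0$. Hence they lie in $(2\eps,t_0]$, and form an interval of length at least $\eps$. The density of $\nu$ is bounded below there. By Fubini's theorem,
\begin{equation}\label{eq:pivotal}
\frac1M\sum_j\int\PP\big(F,\ X_j(t)=0\big)\,\nu(dt)\ge c\eps\,\Xi(H).
\end{equation}
On $F$, seeding any node of $H$ at time zero makes $j$ an adopter by time $t$. Seeding one node in each $H_i$ proves the first assertion.

For the second, let $S_\Omega$ be the event that all nodes of $\Omega$ are nonadopters at time $\eps$. Let $Y\in[-1,1]$ be a function of the state at time $\eps$, and let $\alpha:=g\ell^{-4}$. Consider the feedback policy that follows $\s$, except that on $(\eps,2\eps]$ it replaces $p$ by $\max\{p_0,p+\alpha Y\}$. Since $p\le\Lambda$ there, its expected extra cost is at most $C\eps(\alpha|\E Y|+\alpha^2)$.

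For $t>\eps$, set
\[
U:=\int_\eps^tp(u)|B(u)|\,du,\qquad W:=\int_\eps^{\min\{t,2\eps\}}|B(u)|\,du\le U/p_0 .
\]
The probability that $X_j(t)=0$ equals $\E[\one_{S_{B(\eps)}}e^{-U}]$ under $\s$. Under the new policy it is at most $\E[\one_{S_{B(\eps)}}e^{-U-\alpha YW}]$. Write
\[
\langle\Phi\rangle:=\frac1M\sum_j\int_{t>\eps}\E\big[\Phi\,\one_{S_{B(\eps)}}e^{-U}\big]\,\nu(dt).
\]
The expected revenue increases by at least
\[
\langle1-e^{-\alpha YW}\rangle\ge\alpha\langle YW\rangle-\tfrac12\alpha^2\langle W^2e^{\alpha W}\rangle .
\]
Splitting according to whether $W\le\ell^2$, and using $U\ge p_0W$, gives $\langle W^2e^{\alpha W}\rangle\le3\ell^2\langle W\rangle+\eps$. Thus the expected profit increases by at least
\begin{equation}\label{eq:gain}
\alpha\langle YW\rangle-C\alpha\eps|\E Y|-C\alpha^2\big(\ell^2\langle W\rangle+\eps\big).
\end{equation}

If $\langle W\rangle\ge\ell\eps$, take $Y=1$. Then~\eqref{eq:gain} is at least $\alpha\langle W\rangle(1-C/\ell)\ge\alpha\eps\ge\eps\ell^{-5}g^2$.

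Otherwise take $Y=\one_{S_H}-\PP(S_H)$, so that $\E Y=0$. Condition on the arrows after time $\eps$. They determine $B(\eps)$, $U$, $W$, and $F$, and are independent of the state at time $\eps$. For fixed $\Omega$, the events $S_\Omega$ and $S_H$ are both increasing in the independent variables $(\zeta,\xi)$ of~\eqref{eq:paths}. By Harris's inequality~\cite{Harris}, they are nonnegatively correlated, that is, $\E[Y\one_{S_\Omega}]\ge0$. We may therefore restrict $\langle YW\rangle$ to $F$ in a lower bound.

On $F$ we have $W\ge\eps|H|$ and $S_{B(\eps)}\subset S_H$. Also $\PP(S_H)\le e^{-p_0\eps|H|}$. By~\eqref{eq:pivotal},
\[
\langle YW\rangle\ge\eps|H|\big(1-e^{-p_0\eps|H|}\big)\langle\one_F\rangle\ge c\eps g .
\]
Hence~\eqref{eq:gain} is at least $c\alpha\eps g-C\alpha^2\ell^3\eps=\eps g^2\ell^{-4}(c-C/\ell)\ge\eps\ell^{-5}g^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}
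\label{app:general}

\paragraph{Upper bound.}
Let $K$ be given by Lemma~\ref{lem:hubs}. Since $V_j$ is increasing,
\[
\eps e^{-U_j}\le\int_{d(K,j)}^\infty e^{-V_j(r)}dr\le\sum_{k\in K}\int_{d(k,j)}^\infty e^{-V_j(r)}dr .
\]
By~\eqref{eq:share} and Jensen's inequality, $M^{-1}\sum_j\E e^{-\rho U_j}\le(|K|I/\eps)^\rho$. Put $x:=(m+1)I$. Then $\Delta_m\le C\eps+\gamma(x\eps^{-37})^\rho$. If $x$ is small, take $\eps=x^{1/74}$. Otherwise use $\Delta_m\le\gamma$.

\paragraph{Lower bound.}
Let $I_k=I$. Take $\eps:=c_*I$, where $c_*\le\min\{1/4,1/(6\Lambda)\}$ is a small constant. Let $J$ be a uniformly random node, and write $D:=d(k,J)$ and $V:=V_J$. Since $V(r+x)\ge V(r)+x$, equation~\eqref{eq:share} gives $I\le I/2+\E e^{-V(D+I/2)}$. Hence $\E e^{-V(D+3\Lambda\eps)}\ge2\eps$, and so
\begin{equation}\label{eq:event}
\PP\big(V(D+3\Lambda\eps)\le\ell\big)\ge\eps .
\end{equation}

We now show that requiring also $D\le r_*$ costs only a power of $\eps$. Condition on $J$ and on the order in which nodes join the ball around $J$. By~\eqref{eq:chain}, the holding times $h_1,h_2,\dots$ are then independent exponential variables. If $k$ is the $(n+1)$st node, then $D=\sum_{i\le n}h_i$ and $V(D)=\sum_{i\le n}ih_i$.

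Let $i_0:=\lceil\ell/r_*\rceil$, and replace $h_i$ by $h_i\min\{1,i/i_0\}$ for $i\le n$. This linear map does not increase $V(D+3\Lambda\eps)$. On the event in~\eqref{eq:event}, the new value of $D$ is at most $V(D)/i_0\le r_*$. The map does not decrease the joint density, and its Jacobian is at least $i_0!/i_0^{i_0}\ge e^{-i_0}\ge\eps^C$. Therefore
\[
\PP\big(D\le r_*,\ V(D+3\Lambda\eps)\le\ell\big)\ge\eps^C .
\]
It follows that $\Xi(\{k\})\ge\eps^C$. By Lemma~\ref{lem:lower}, $\Delta_0\ge\eps^C\ge cI^C$.\qed

\section{Proof of Lemma~\ref{lem:count}}
\label{app:count}

The $j$th term of the sum depends only on the law of the chain~\eqref{eq:chain} started from $j$. This chain uses at most one direction of each link. Its law is therefore unchanged if we take $\xi_{k\to l}=\xi_{l\to k}$, with independent variables for different unordered pairs. We do so in this appendix. Reversing paths then gives
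\begin{equation}\label{eq:reverse}
d(j,i)\le\kappa\,d(i,j)\qquad\text{for all }i,j.
\end{equation}

Write $D_j:=d(K,j)$ and
\[
U_j=\sum_k\big(D_j+\eps-d(k,j)\big)^+,\qquad G:=\{j:U_j\le\ell^2\},\qquad F(r):=\E\,\#\{j\in G:D_j\le r\}.
\]
Every $j\in G$ has $D_j\le\ell^2$, so we need to bound $F(\ell^2)$. Almost surely, each such $j$ has a unique shortest path from $K$. We use two properties.
\begin{enumerate}
\item[(a)] \emph{If $i$ lies on the shortest path from $K$ to $j\in G$, then $i\in G$.}

Indeed, $D_j=D_i+d(i,j)$ and $d(k,j)\le d(k,i)+d(i,j)$. Hence $U_i\le U_j$ term by term.

\item[(b)] \emph{Suppose that the shortest path from $K$ to $i$ ends with the arc $u\to i$. Shorten this arc by $y$, keeping its length positive. Then the path remains the shortest, $D_i$ decreases by $y$, and $U_i$ does not increase.}

Indeed, a simple path that ends at $i$ never uses $i\to u$, and can use $u\to i$ only as its last arc. Its length thus decreases by $y$ or is unchanged. In particular, each $d(k,i)$ decreases by at most $y$.
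\end{enumerate}

\paragraph{The first scale.}
Let $r_0:=\eps/(2\kappa)$. Let $j\in G$ with $D_j\le r_0$, and let $k\in K$ be the start of its shortest path. Then $k\in G$ by~(a), and $d(j,k)\le\eps/2$ by~\eqref{eq:reverse}. So $j$ contributes at least $\eps/2$ to $U_k\le\ell^2$. Therefore
\begin{equation}\label{eq:base}
F(r_0)\le2\ell^2|K|/\eps .
\end{equation}

\paragraph{From one scale to the next.}
Let $\delta:=1/\ell$ and $\beta_-:=1-\delta+(1-2\delta)/\kappa$. We claim that
\begin{equation}\label{eq:recursion}
F(\beta_-r)\le\big(1+2\ell^4/r\big)F(r),\qquad r>0 .
\end{equation}

Let $j\in G$ with $r<D_j\le\beta_-r$. Assign $j$ to the first node $i$ on its shortest path with $D_i>(1-\delta)r$. Then $i\in G$ by~(a). Moreover, $d(i,j)\le(1-2\delta)r/\kappa$, so $d(j,i)\le(1-2\delta)r$. Thus $j$ contributes at least $\delta r$ to $U_i$. It follows that at most $\ell^3/r$ nodes are assigned to any one $i$.

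It remains to count the nodes $i$ that are used. For $a=0,1,\dots,\lfloor\ell\rfloor$, let $E_a(u,i)$ be the event that $i\in G$, that the shortest path from $K$ to $i$ ends with $u\to i$, and that
\[
D_u\le(1-\delta)r,\qquad(1-\delta)r<D_i-a\delta r\le r .
\]
Every node $i$ that is used satisfies one of these events, because $\beta_-\le2-3\delta$. On $E_a(u,i)$, the arc $u\to i$ is longer than $a\delta r$. Subtract $a\delta r\,w_{u\to i}$ from $\xi_{u\to i}$. This translation preserves Lebesgue measure and does not decrease the exponential density. By~(b), it gives
\[
\PP\big(E_a(u,i)\big)\le\PP\big(i\in G,\ D_i\le r,\ \text{the shortest path from $K$ to $i$ ends with }u\to i\big).
\]
Sum over $u$, $i$, and $a$. The expected number of nodes used is at most $2\ell F(r)$, which proves~\eqref{eq:recursion}.

\paragraph{Iteration.}
Apply~\eqref{eq:recursion} at $r_n:=r_0\beta_-^n$ until $r_n\ge\ell^2$. This takes at most $C\ell$ steps. Each step multiplies $F$ by at most $3\ell^4\max\{1,1/r_n\}$. Since $\ln(1/r_0)=\ell+O(1)$ and $\ln\beta_-=\ln\beta-O(1/\ell)$,
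\[
\sum_{n\ge0}\big(\ln(1/r_n)\big)^+\le\frac{\ln^2(1/r_0)}{2\ln\beta_-}+\ln(1/r_0)\le\frac{\ell^2}{2\ln\beta}+C\ell .
\]
Together with~\eqref{eq:base}, this proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:reciprocal}}
\label{app:reciprocal}

Let $\ell_0:=\sqrt{2\ln\beta\,\ln N}$, and let $C_*$ be a sufficiently large constant.

\subsection{Upper bound}

By Lemmas~\ref{lem:hubs} and~\ref{lem:count}, and since $|K|/M\le e^{36\ell}/N$,
\[
\Delta_m\le C\eps+\gamma e^{-\rho\ell^2}+\gamma\exp\Big(\frac{\ell^2-\ell_0^2}{2\ln\beta}+C\ell\ln\ell\Big).
\]
Take $\ell:=\ell_0-C_*\ln\ln N$. For large $N$ we have $\ell_0^2-\ell^2\ge C_*\ell\ln\ell$. The last two terms are then at most $\gamma\eps$ each. Hence $\Delta_m\le C\eps=C(\ln N)^{C_*}e^{-\ell_0}$.

\subsection{Lower bound}

Take $\ell:=\ell_0+C_*\ln\ln N$, and set
\[
\beta_+:=1+\frac{1+8/\ell}{\kappa},\qquad n:=\lceil\ell^4\rceil,\qquad r_0:=0,\qquad r_i:=\eps\ell^2\beta_+^{\,i-1}\quad(i\ge1).
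\]
Let $L$ be the largest index with $r_L\le\ell^{-6}$. Then $L\le C\ell$ and $L\ln\beta_+>\ell-8\ln\ell$. Since $\ell^{-6}/r_i\ge\beta_+^{L-i}$,
\[
\sum_{i=1}^{L-1}\ln\big\lfloor\ell^{-6}/r_i\big\rfloor\ge\frac{L(L-1)}2\ln\beta_+-L\ln2\ge\frac{\ell^2}{2\ln\beta}-C\ell\ln\ell\ge\ln N .
\]
Lowering an integer factor that exceeds one by one divides a product by at most two. We can therefore choose integers $a_1,\dots,a_{L-1}$ with
\[
1\le a_i\le\ell^{-6}/r_i,\qquad\tfrac12N\ell^{-6}\le\prod_ia_i\le N\ell^{-6}.
\]
Let $a_0:=1$.

\paragraph{The network.}
We build a tree of junctions connected by legs. The root $o$ is the only junction at level $0$. For $i<L$, each junction at level $i$ has $a_i$ legs, which lead down to new junctions at level $i+1$. Each of these legs is a path of $n$ links. The downward weight of each link is $n/(r_{i+1}-r_i)$, and its upward weight is $\kappa$ times smaller. We call the junctions at level $L$ leaves. Finally, add a set $H$ of $\lceil1/\eps\rceil$ nodes, each linked to $o$ with weight $\eps^{-2}$ in both directions.

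The tree is $\kappa$-reciprocal. It has at least $N\ell^{-6}/2$ leaves, and at most $2+1/\eps+nLN\ell^{-6}\le N$ nodes. The network consists of $\max\{m,1\}$ disjoint copies of this tree, together with isolated nodes that bring the total to $M$.

\paragraph{The leaves depend on $H$.}
Fix a leaf $j$. Call the path from $o$ to $j$ the spine, and let $o=v_0,v_1,\dots,v_L=j$ be its junctions. Consider the following events.
\begin{enumerate}
\item For each $i$, the spine leg from $v_i$ to $v_{i+1}$ has downward length at most $(1+1/\ell)(r_{i+1}-r_i)$.
\item For $1\le i<L$, every other leg below $v_i$ that starts at $v_i$ has upward length at least $(1-1/\ell)$ times its mean. This mean is $\kappa(r_{i+1}-r_i)=(1+8/\ell)r_i$.
\item Every arc from $H$ to $o$ has length at most $\eps$.
\end{enumerate}
The length of a leg is a sum of $n$ independent exponential variables with the same mean. By Chernoff's bound, it violates its condition with probability at most $e^{-n/(4\ell^2)}\le e^{-\ell^2/4}$. At most $L/\eps$ legs are involved. The third event fails with probability at most $|H|e^{-1/\eps}$. Hence all three events hold with probability at least $1/2$.

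Assume that they hold. Then $D_j^H\le2\ell^{-6}+\eps\le r_*$. Put $C_0:=3\Lambda+1$ and $x:=d(o,j)+C_0\eps\ge D_j^H+3\Lambda\eps$. We bound $V_j(x)=\sum_k(x-d(k,j))^+$, using $C_0\eps\le r_1/\ell$.
\begin{itemize}
\item Each node of $H\cup\{o\}$ contributes at most $C_0\eps$.
\item Each node of the spine leg from $v_i$ to $v_{i+1}$ contributes at most $2r_{i+1}$.
\item If $k$ lies on or below another leg that starts at $v_i$, then
\[
x-d(k,j)\le(1+2/\ell)r_i-d(k,v_i).
\]
This is at most $2r_i$ on the leg. It is negative at the lower end of the leg and beyond, since $(1-1/\ell)(1+8/\ell)>1+2/\ell$.
\end{itemize}
Therefore
\[
V_j(x)\le C_0\eps(|H|+1)+2n\sum_{i<L}(r_{i+1}+a_ir_i)\le C+4nL\ell^{-6}\le C .
\]
Summing over the leaves, we find that in each copy of the tree
\[
\Xi(H)\ge\frac{cN\ell^{-6}}M=\frac{c\,\ell^{-6}}{m+1}.
\]

If $m\ge1$, the first assertion of Lemma~\ref{lem:lower} gives $\Delta_m\ge c\eps\ell^{-6}$. If $m=0$, we have $\eps|H|\ge1$, and the second assertion gives $\Delta_0\ge c\eps\ell^{-17}$. Since $\eps=(\ln N)^{-C_*}e^{-\ell_0}$, the lower bound follows.\qed

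\end{document}
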